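# MULTISCALE ANALYSIS OF A SEMIPARAMETRIC MODEL FOR MIXTURES IN SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inside their common support, finite mixtures of log-concave densities on $\mathbb R^d$ have the form $\exp(\phi(x)+c|x|^2)$ with $\phi$ concave. We study how small a departure from log-concavity can be detected in this model, for fixed $d\ge2$ and densities that are continuous and bounded away from zero on a convex body. Near any such log-concave density, the answer in supremum distance is governed, up to constants and a logarithm, by the volumes of the long caps that paraboloids cut from the graph of the log-density. If the log-density has Hölder smoothness $\beta\in[1,2]$, the minimax rate of testing on interior sets is $(\log n/n)^{2\beta/(5\beta+2d-2)}$. The corresponding $L_q$ rates are found up to logarithmic factors. For $\beta<2$ they have an elbow at $q=d+4$, beyond which testing is polynomially easier than estimation. If smoothness is replaced by a bound on the log-density and the supremum extends to the boundary, then the rate is $(\log n/n)^{2/(3d+3)}$ on a ball, while no uniformly consistent test exists on a polytope. One affine invariant test, valid in finite samples, attains all the upper bounds without knowing the parameters. Exact separation constants are not obtained.

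*AMS subject classifications.* Primary 62G10; secondary 62G20, 52A41.

*Key words and phrases.* Multiscale analysis, mixture, log-concave, semiconcave, minimax, adaptive, Macbeath region.

## 1 Introduction and overview

The subject of this paper is the model

$$f(x)=\exp\big(\phi(x)+c|x|^2\big),\qquad x\in\Omega. \tag{1}$$

Here $f$ is a probability density on $\mathbb R^d$, $\Omega$ is a convex body, $\phi$ is continuous and concave on $\Omega$, and $c>0$. We write $H_c$ for the class of these densities and $H_0$ for the class of all log-concave densities on $\mathbb R^d$. The task is to test $H_0$ from an iid sample $X_1,\dots,X_n$ when $c$ is unknown. Departures from $H_0$ are measured on a convex body $\Omega_0\subset\Omega$ by

$$\delta_q(f)=\inf\big\{\|\log f-m\|_{L_q(\Omega_0)}:\ m \text{ concave}\big\},\qquad 1\le q\le\infty .$$

Walther (2001) proposed to model a homogeneous population by a log-concave density, so that rejecting $H_0$ reveals a mixture. He solved the minimax problem in a supremum distance for the univariate first-order analogue of (1), and he closed by putting forward (1) as the way to multivariate data. The following lemma shows that (1) is the right model for finite mixtures. Part (a) is his Proposition 2 with an explicit constant.

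**Lemma 1** *(a) Let $f$ be a finite mixture of log-concave densities whose logarithms are $L$-Lipschitz on $\Omega$. (This holds for some $L$ if $\Omega$ is interior to all the supports.) Then $f\in H_c$ with $c=L^2/2$.*

*(b) Every $f\in H_c$ that vanishes off $\Omega$ is a finite mixture of log-concave densities with support $\Omega$.*

Walther (2002) developed a procedure for (1) when $d=1$. Minimax theory for testing univariate shape constraints is given by Dümbgen and Spokoiny (2001), Baraud et al. (2005), and Juditsky and Nemirovski (2002). The last paper finds that testing convexity of a smooth signal in $L_q$ is essentially as hard as estimating the signal. Datta and Sen (2021) obtain exact constants in several dimensions for a simple null hypothesis.

Multivariate tests of log-concavity were proposed by Cule et al. (2010), Hazelton (2011) and Chen and Samworth (2013), and Dunn et al. (2021) gave a consistent test with finite-sample validity. Boedihardjo and Xie (2026) give conditions on the component means and covariances that prevent a mixture from being log-concave. Concavity of a multivariate regression function is tested by Abrevaya and Jiang (2005) and Song et al. (2020), and the latter note that the $L_2$ separation rate was unknown for $d\ge2$. We know of no earlier determination of the supremum-distance rate for (1) with $d\ge2$.

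Model (1) bounds the second derivatives of $\log f$ from above, so one might expect the rate $(\log n/n)^{2/(d+4)}$ that belongs to two derivatives. The same exponent governs the estimation of a log-concave density in total variation (Kur et al. 2019). In supremum distance this expectation is wrong for every $d\ge2$. The model forces a violation of concavity of size $t$ to extend over a length of order $\sqrt{t/c}$ in *one* direction. In the other $d-1$ directions it can be confined to a sharp ridge of $\phi$.

We show that such thin places determine what is detectable. They are found by lowering a paraboloid into the graph of a log-concave density's logarithm and measuring the cap that it cuts off. For $f\in H_c$ bounded away from zero on $\Omega$, the minimax rate in $\delta_\infty$ turns out to be $(\log n/n)^r$ with the following exponents.

| Further assumption on $\log f$ | Region $\Omega_0$ | $r$ |
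|---|---|---|
| Lipschitz | interior to $\Omega$ | $2/(2d+3)$ |
| Hölder smoothness $\beta\in[1,2]$ | interior to $\Omega$ | $2\beta/(5\beta+2d-2)$ |
| bounded | all of a ball $\Omega$ | $2/(3d+3)$ |
| bounded | all of a polytope $\Omega$ | no uniformly consistent test |

The first line is the regularity that mixtures have automatically, by Lemma 1. There the testing exponent lies strictly between $2/(d+4)$ and the exponent $1/(d+2)$ that limits estimation.

Section 2 defines the test. Section 3 gives the criterion in terms of caps, and section 4 gives the minimax rates, including those for $q<\infty$. Section 5 presents an explicit statistic that also locates the violation, and it compares testing with estimation. Section 6 lists open points. All proofs are in section 7.

## 2 The test statistic and its level

Write $P_f$ for the distribution with density $f$ and $P_n$ for the empirical distribution. The shape and direction of a violation are unknown, so we compare probabilities on all ellipsoids $W$:

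$$T_n=\inf_{f_1\in H_0}\ \sup_W\Big|\sqrt{P_n(W)}-\sqrt{P_{f_1}(W)}\Big| .$$

The square root standardizes the counts across scales. For $\alpha\in(0,1)$ set

$$\epsilon_n(\alpha)=2\sqrt{\big((d+1)^2\log(2n+1)+\log(8/\alpha)\big)/n}.$$

Ellipsoids are sublevel sets of quadratics, so their VC dimension is at most $(d+1)^2$. The Vapnik–Chervonenkis inequalities for relative deviations (Boucheron et al. 2005, Theorem 5.1) then bound each of $\sup_W(P_f-P_n)/\sqrt{P_f}$ and $\sup_W(P_n-P_f)/\sqrt{P_n}$ by $\epsilon_n(\alpha)$ with probability at least $1-\alpha/2$. Hence, for every density $f$,

$$P_f\Big(\sup_W\big|\sqrt{P_n(W)}-\sqrt{P_f(W)}\big|\le\epsilon_n(\alpha)\Big)\ge1-\alpha. \tag{2}$$

Let $\Phi_n$ be the test that rejects when $T_n>\epsilon_n(\alpha)$. By (2) it has level $\alpha$ for every $n$. It is affine invariant and does not involve $c$, $\Omega$ or $\Omega_0$. The principle of intersecting a confidence set with a shape class goes back at least to Donoho (1988). Walther et al. (2022) use it for univariate log-concave densities. From now on $n\ge\max(2,1/\alpha)$.

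## 3 Caps under paraboloids

Let $f_0\in H_0$ be continuous and positive on $\Omega$, and fix $c>0$. Lower a paraboloid $\Pi(x)=c|x-a|^2+\text{const}$, with any center $a\in\mathbb R^d$, until it touches the graph of $\log f_0$ over $\Omega$. We call

$$K=\{x\in\Omega:\ \log f_0(x)\ge\Pi(x)-t\}$$

a *cap of depth $t$*. Walther (2001) lowers parabolas onto a Brownian bridge to describe the noise. Here the same device is applied to the signal.

A cap is convex and has diameter at most $2\sqrt{t/c}$. It is called *$\kappa$-long* if its diameter is at least $\kappa\sqrt{t/c}$. The local alternatives at $f_0$ are

$$H_c(f_0,t)=\{f\in H_c:\ |\log f-\log f_0|\le t\text{ on }\Omega\}.$$

**Theorem 1** *Let $f_0\in H_0$ be continuous on $\Omega$ with $f_0\ge b>0$ there, and let $0<t\le1/2$.*

*(a) For every $\theta\in(0,1]$ there are $\kappa,C>0$, depending only on $d$ and $\theta$, with the following property. Suppose that every $\kappa$-long cap $K$ of depth $t$ that meets $\Omega_0$ satisfies*
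$$n\,t^2\,b\operatorname{vol}(K)\ge C\log n .$$
*Then $P_f(\Phi_n=1)\ge1-1/n$ for all $f\in H_c(f_0,t)$ with $\delta_\infty(f)\ge\theta t$.*

*(b) Let $\kappa>0$, and let $K_1,\dots,K_N\subset\Omega_0$ be disjoint $\kappa$-long caps of depth $t$ with $P_{f_0}(K_j)\le p$. Then there are $f_1,\dots,f_N\in H_c(f_0,t)$ with $\delta_\infty(f_j)\ge\kappa^2t/8$ such that every test $\Psi$ satisfies*
$$\min_jP_{f_j}(\Psi=1)\le P_{f_0}(\Psi=1)+\tfrac12\sqrt{\big(e^{3nt^2p}-1\big)/N}.$$

Thus all violations of order $t$ near $f_0$ are detected if every long cap holds a large multiple of $t^{-2}\log n$ observations on average. One such violation escapes every test if a single long cap holds only a small multiple of $t^{-2}$. No smoothness is assumed.

Short caps, such as those at the tip of a cone, do not enter. They make $\log f$ hard to estimate, but they leave no room for a violation of concavity within (1).

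## 4 Optimality

From now on $d\ge2$. Fix $c,L>0$ and $0<b<1/\operatorname{vol}(\Omega)$. For $\beta\in[1,2]$ let $F_\beta$ consist of those $f\in H_c$ for which, on $\Omega$,

- $f\ge b$ and $\log f$ is $L$-Lipschitz;
- if $\beta>1$, also $|\nabla\log f(x)-\nabla\log f(y)|\le L|x-y|^{\beta-1}$.

The null hypothesis remains all of $H_0$. Define

$$r_\infty=\frac{2\beta}{5\beta+2d-2},\qquad r_q=\begin{cases}\dfrac2{d+4},&1\le q\le d+4,\\[2mm] r_\infty+\dfrac{2-(d+4)r_\infty}{q},&d+4<q<\infty.\end{cases} \tag{3}$$

**Theorem 2** *Let $\Omega_0\subset\operatorname{int}\Omega$, $\beta\in[1,2]$ and $q\in[1,\infty]$. There is a constant $C$, depending only on $d,q,\beta,c,L,b,\Omega,\Omega_0$, such that the following holds.*

*(a) Let $\rho_n=C(\log n/n)^{r_q}$, multiplied by $(\log n)^{1/q}$ if $q=d+4$. Then*
$$\lim_{n\to\infty}\ \inf_{f\in F_\beta:\ \delta_q(f)\ge\rho_n}P_f(\Phi_n=1)=1 .$$

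*(b) Let $\rho_n=C^{-1}(\log n/n)^{r_q}$, divided by $(\log n)^2$ if $q<\infty$. Then every sequence of level $\alpha$ tests $\Psi_n$ of $H_0$ satisfies*
$$\limsup_{n\to\infty}\ \inf_{f\in F_\beta:\ \delta_q(f)\ge\rho_n}P_f(\Psi_n=1)\le\alpha .$$
*This remains true if $f$ is also required to be a mixture of two log-concave densities with support $\Omega$.*

For $q=\infty$ the two bounds agree up to a constant, so adaptation to $c$, $L$ and $\beta$ costs nothing in the rate. The exponent comes from a cap of length $t^{1/2}$ and width $t^{1/\beta}$, for which the condition of Theorem 1 reads $nt^{5/2+(d-1)/\beta}\asymp\log n$. For $\beta<2$, thin caps can fill only a small part of $\Omega_0$. This is why they dominate only when $q>d+4$.

The univariate theorem of Walther (2001) concerns the whole support and needs no smoothness beyond his model. For the corresponding question in $\mathbb R^d$, fix $B>1/\operatorname{vol}(\Omega)$ and put

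$$F=\{f\in H_c:\ b\le f\le B\text{ on }\Omega\}.$$

**Theorem 3** *Let $\Omega_0=\Omega$.*

*(a) If $\Omega$ is the unit ball, then the two displays of Theorem 2 hold for $q=\infty$ with $F$ in place of $F_\beta$ and $2/(3d+3)$ in place of $r_\infty$. The constant depends only on $d,c,b,B$.*

*(b) If the boundary of $\Omega$ contains a line segment, then there is a $\delta>0$ such that for every $n$ and every level $\alpha$ test $\Psi_n$ of $H_0$*
$$\inf_{f\in F:\ \delta_\infty(f)\ge\delta}P_f(\Psi_n=1)\le\alpha .$$

The alternatives used in these lower bounds vanish off $\Omega$, so they are finite mixtures by Lemma 1(b). Boundary effects are also known in log-concave density estimation, see Kim and Samworth (2016). There they arise from not knowing the support, whereas the lower bounds of Theorem 3 hold with a known support.

## 5 Applications

**5.1 Locating the violation.** A log-concave $f$ makes $x\mapsto P_f(x+W)$ log-concave for every convex $W$ (Prékopa 1973). This gives an explicit procedure. Write $\epsilon_n=\epsilon_n(\alpha)$. For an ellipsoid $W$, points $x_1,x_2$ and $x_0=\lambda x_1+(1-\lambda)x_2$ with $0<\lambda<1$, report the tube $[x_1,x_2]+W$ if

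$$\Big(\sqrt{P_n(x_1+W)}-\epsilon_n\Big)_+^{\lambda}\Big(\sqrt{P_n(x_2+W)}-\epsilon_n\Big)_+^{1-\lambda}>\sqrt{P_n(x_0+W)}+\epsilon_n. \tag{4}$$

**Theorem 4** *(a) For every density $f$, with probability at least $1-\alpha$, $f$ fails to be log-concave on each reported tube.*

*(b) Theorem 2(a) with $q=\infty$ also holds for the test that rejects when some tube is reported.*

**5.2 Testing versus estimation.** One could instead estimate $\log f$ and reject when its distance from concavity exceeds a uniform bound on the estimation error. Above the elbow, any such bound is too large by a power of $n$.

**Proposition 1** *In the setting of Theorem 2 let $\beta<2$ and $d+4<q\le\infty$. Define $r_q'$ by (3) with $\beta/(2\beta+d)$ in place of $r_\infty$, so that $r_q'<r_q$. There is a constant $C$ such that, for large $n$ and every estimator $\hat g_n$, some log-concave $f\in F_\beta$ satisfies*
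$$P_f\big(\|\hat g_n-\log f\|_{L_q(\Omega_0)}\ge n^{-r_q'}/C\big)\ge1/C .$$

## 6 Outlook

The exact separation constants are open, as is the power of the logarithm for $q<\infty$. We have not given an algorithm for $T_n$, which involves a nonconvex minimization. Statistic (4) avoids that minimization, but it has been analyzed only in supremum distance on interior sets. It would also be of interest to know whether the maximum likelihood estimators in (1), combined over $c$, attain the rates found here.

## 7 Proofs

The letter $C$ denotes constants that may change from line to line. Let $f\in H_c$ with $f\ge b$ on $\Omega$, and put

$$g=\log f,\qquad G=g-2c|x|^2=\phi-c|x|^2 .$$

For a continuous concave $\Gamma$ on $\Omega$, $x\in\operatorname{int}\Omega$ and $t>0$, define

$$\Delta_\Gamma(x,z)=2\Gamma(x)-\Gamma(x+z)-\Gamma(x-z),\qquad M_\Gamma(x,t)=\{z:\ x\pm z\in\Omega,\ \Delta_\Gamma(x,z)\le t\}.$$

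We write $M=M_G$. These sets are functional versions of the regions of Macbeath (1952). Since $\Delta_\Gamma$ is even and convex in $z$ and vanishes at $0$, they are symmetric convex bodies, and

$$M_\Gamma(x,st)\supset sM_\Gamma(x,t)\qquad(0<s\le1). \tag{5}$$

For each $x\in\operatorname{int}\Omega$ there is an affine $\ell$ with $\ell(x)=g(x)$ such that

$$2c|z|^2\le t\quad\text{and}\quad|g-\ell|(x+z)\le t\qquad\text{for all }z\in M(x,t). \tag{6}$$

The first inequality holds because $\Delta_G\ge2c|z|^2$. For the second, take a supergradient $p$ of $G$ at $x$ and let $e(z)=G(x)+p\cdot z-G(x+z)\ge0$. Then $e(z)+e(-z)\le t$, and $g(x+z)=g(x)+(p+4cx)\cdot z+2c|z|^2-e(z)$.

Put $R_t=\sqrt{t/c}\,/23$. We call $x$ *$t$-flat* if $M(x,t)$ contains a vector of length $R_t$.

For a compact convex $A\subset\Omega$ let $\bar g$ be the least concave majorant of $g$ on $A$, and let $D(A)=\sup_A(\bar g-g)$. By Carathéodory's theorem and compactness, $D(A)$ is the maximum of $\sum\mu_ig(y_i)-g(\sum\mu_iy_i)$ over convex combinations of at most $\dim A+1$ points of $A$. We have $\delta_\infty(f)=D(\Omega_0)/2$. By continuity of $g$, $D(\Omega_0)$ is the supremum of $D(A)$ over $A\subset\operatorname{int}\Omega_0$.

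The first lemma shows that most of a violation can be witnessed at flat points.

**Lemma 2** *Let $A\subset\operatorname{int}\Omega$ be compact and convex, $D=D(A)$, and $0<t\le D/(2d^2)$. There are $x_0,\dots,x_m\in A$, $m\le\dim A+1$, and a convex combination $x_0=\sum_{i\ge1}\lambda_ix_i$ such that*
$$\sum_{i\ge1}\lambda_ig(x_i)-g(x_0)\ge3D/4 .$$
*Moreover each $M(x_i,t)$, $0\le i\le m$, contains a vector of length $R_t$ that is parallel to $A$.*

**Proof:** Let $D$ be attained by $x_0=\sum_{i=1}^m\mu_iy_i$ with all $\mu_i>0$. Then
$$\bar g(x_0)\ge\sum\mu_i\bar g(y_i)\ge\sum\mu_ig(y_i)=\bar g(x_0).$$
So equality holds in Jensen's inequality, and $\bar g$ is affine on $T=\operatorname{conv}\{y_i\}$. On $T$ the function $k=g-\bar g$ satisfies $-D\le k\le0$, $k(y_i)=0$ and $k(x_0)=-D$, and $k-c|x|^2$ is concave.

Put $R=\sqrt{D/c}$, so that $R_t\le R/(32d)$. Let $u_i$ be the unit vector from $x_0$ toward $y_i$. Note that $x_0-s(y_i-x_0)\in T$ for $0\le s\le\mu_i/(1-\mu_i)$. The concave function $r\mapsto k(x_0+ru_i)-cr^2$ equals $-D$ at $0$ and is at least $-D-cr^2$ on both sides of $0$. Hence it is maximal at $0$. Evaluating it at $y_i$ gives $|y_i-x_0|\ge R$.

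Choose $i$ with $\mu_i\ge1/(d+1)$. Then $x_0\pm R_tu_i\in T$. As $k$ is minimal at $x_0$, we get $\Delta_G(x_0,R_tu_i)\le4cR_t^2\le t$.

Next, for each $i$ set $k_i(r)=k(y_i-ru_i)$ on $[0,R]$. Concavity of $k_i(r)-cr^2$ gives $k_i(r)\ge-2Dr/R$, so $k_i\ge-D/4$ on $[0,R/8]$. Let $r_i$ minimize
$$k_i(r)+256c\,(r-R/16)^2\qquad\text{over }[0,R/8].$$
The minimum is at most $0$, so $|r_i-R/16|\le R/32$. Thus $r_i\pm R_t\in[0,R/8]$. For $x_i=y_i-r_iu_i$, minimality yields
$$\Delta_G(x_i,R_tu_i)\le(512+4)cR_t^2\le t .$$

Each $x_i-x_0$ is a positive multiple of $y_i-x_0$, so $x_0$ is a convex combination $\sum\lambda_ix_i$. Since $\bar g$ is affine on $T$, we have $\sum\lambda_ig(x_i)-g(x_0)=\sum\lambda_ik(x_i)+D\ge3D/4$. $\square$

Let $\mathcal A_n$ be the event in (2) with $1/n$ in place of $\alpha$, and put $\epsilon=3\epsilon_n(1/n)\le C\sqrt{\log n/n}$. If $\mathcal A_n$ occurs and $\Phi_n=0$, then there is a log-concave density $f_1=e^h$ with

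$$\big|\sqrt{P_f(W)}-\sqrt{P_{f_1}(W)}\big|\le\epsilon\qquad\text{for all ellipsoids }W. \tag{7}$$

All power statements for $\Phi_n$ will follow by showing that (7) forces $\delta_q(f)$ to be small. We say that $x$ is *resolved at level $t$* if $t\le1$ and

$$b\,t^2\operatorname{vol}M(x,t)\ge16\,(10\sqrt d)^d\,\epsilon^2 .$$

**Lemma 3** *Assume (7). In (a) and (b), let $x$ be resolved at level $t$ and let $E$ be the John ellipsoid of $M(x,t)$.*

*(a) Every translate of $E/10$ that lies in $\Omega$ contains a point where $h\ge g-t$ and a point where $h\le g+t$.*

*(b) $|h(x)-g(x)|\le6t$. Moreover $h$ has an affine majorant $\ell_x$ with $\ell_x(x)=h(x)$, and $g\ge\ell_x-15t$ on $x+E/5$.*

*(c) If all $t$-flat points of a compact convex $A\subset\operatorname{int}\Omega$ are resolved at level $t$, then $D(A)<20d^2t$.*

**Proof:** (a) We have $E\subset M(x,t)\subset\sqrt dE$, so such a translate $W$ has $P_f(W)\ge16\epsilon^2/t^2$. By (7), $P_{f_1}(W)/P_f(W)$ lies between $(1-t/4)^2\ge e^{-t}$ and $(1+t/4)^2\le e^t$.

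(b) Take $\ell$ from (6), and use coordinates in which $x=0$ and $E$ is the unit ball. By (a), the convex set $\{h-\ell\ge-2t\}$ meets the ball with center $u/2$ and radius $1/4$ for every unit vector $u$. So no hyperplane separates it from a point of $E/5$, and it contains $E/5$.

If $(h-\ell)(0)>6t$, then concavity gives $h-\ell>2t$, hence $h>g+t$, throughout $E/10$. This contradicts (a), and the first claim follows.

As $h$ is finite near $0$, the majorant $\ell_x$ exists. The affine function $\ell_x-\ell$ is at least $-2t$ on $E/5$ and at most $6t$ at $0$. It is therefore at most $14t$ on $E/5$, and (6) completes the proof.

(c) Otherwise Lemma 2 applies, and (b) gives $\sum\lambda_ih(x_i)-h(x_0)\ge3D(A)/4-12t>0$. This is impossible for a concave $h$. $\square$

Part (a) of the next lemma is a functional form of the classical comparison of caps with Macbeath regions, see Bárány and Larman (1988). Part (b) limits the number of thin places. Its change of variables by exponential tilting follows Klartag (2006).

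**Lemma 4** *There are $k\ge1$ and $C$, depending only on $d$, such that the following holds for every continuous concave $\Gamma$ on $\Omega$ and every $t>0$.*

*(a) For each $x\in\operatorname{int}\Omega$ there is a $p\in\mathbb R^d$ such that*
$$S=\Big\{y\in\Omega:\ \Gamma(y)-p\cdot y\ge\max_{y'\in\Omega}\big(\Gamma(y')-p\cdot y'\big)-kt\Big\}$$
*contains $x+M_\Gamma(x,t)$ and satisfies $\operatorname{vol}S\le C\operatorname{vol}M_\Gamma(x,t)$.*

*(b) If $\Gamma$ is $L'$-Lipschitz and $\Omega_0$ has distance $\varrho>0$ from $\partial\Omega$, then for all $v>0$*
$$\operatorname{vol}\{x\in\Omega_0:\ \operatorname{vol}M_\Gamma(x,t)\le v\}\le C\,(L'+kt/\varrho)^d\,v^2t^{-d}.$$

**Proof:** Put $\Gamma_p(y)=\Gamma(y)-p\cdot y$. Let $\mu_p$ be the density on $\Omega$ proportional to $e^{\Gamma_p/t}$, with mean $x(p)$ and covariance $\Sigma_p$. The mean map of this exponential family is a diffeomorphism of $\mathbb R^d$ onto $\operatorname{int}\Omega$ (Barndorff-Nielsen 1978, Ch. 9), with derivative $-\Sigma_p/t$.

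A log-concave density with mean $0$ and identity covariance is at least $2^{-8d}$ on the ball $\mathbb B$ of radius $1/9$ about $0$, and it is bounded above by a constant depending on $d$ (Lovász and Vempala 2007, Theorem 5.14). Hence, with $x=x(p)$ and some $k_0=k_0(d)\ge1$,

$$\Gamma_p\ge\max\Gamma_p-k_0t\ \text{ on }\ x+\Sigma_p^{1/2}\mathbb B\subset\Omega,\qquad\max\mu_p\ge2^{-8d}(\det\Sigma_p)^{-1/2}. \tag{8}$$

Thus $\Sigma_p^{1/2}\mathbb B\subset M_\Gamma(x,2k_0t)$, and (5) gives

$$(\det\Sigma_p)^{1/2}\le C\operatorname{vol}M_\Gamma(x,t). \tag{9}$$

(a) Take $k=2k_0+1$ and $p$ with $x(p)=x$. For $z\in M_\Gamma(x,t)$,
$$\Gamma_p(x+z)\ge2\Gamma_p(x)-t-\max\Gamma_p\ge\max\Gamma_p-kt .$$
On $S$ we have $\mu_p\ge e^{-k}\max\mu_p$. So $\operatorname{vol}S\le e^k/\max\mu_p$, and (8) and (9) give the volume bound.

(b) Let $x=x(p)\in\Omega_0$. Comparing $\Gamma_p$ at $x$ and at $x-\varrho p/|p|$, and using (8), gives $|p|\le L'+k_0t/\varrho$. If also $\operatorname{vol}M_\Gamma(x,t)\le v$, then by (9) the Jacobian of the mean map at $p$ is at most $Cv^2t^{-d}$ in absolute value. Now integrate over $p$. $\square$

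**Proof of Lemma 1:** (a) At $x\in\operatorname{int}\Omega$ let $a_i$ be supergradients of the component log-densities, and let $\pi_i$ be the posterior weights of the components. As $|a_i|\le L$, Hoeffding's lemma gives
$$g(x+z)-g(x)\le\log\sum\pi_ie^{a_i\cdot z}\le\sum\pi_ia_i\cdot z+L^2|z|^2/2 .$$
So $g-L^2|x|^2/2$ has a supergradient at every interior point, and it is concave.

(b) Approximating $N(0,4c)$, choose a finitely supported law $Q$ on $\mathbb R$ such that $u(s)=\log\int e^{as}dQ(a)$ has $u''\ge2c$ for $|s|\le\max_\Omega|x|$. Then $f^*(x)=f(x)\exp(-\sum_ju(x_j))$ is log-concave, and $f(x)=\int f^*(x)e^{a\cdot x}dQ^{\otimes d}(a)$. $\square$

**Proof of Theorem 1:** Put $g_0=\log f_0$.

(a) Let $f\in H_c(f_0,t)$. Then $f\ge b/2$, and we use Lemma 3 with this lower bound. Let $\Gamma=g_0-c|x|^2$, so that the sets $S$ in Lemma 4(a) are caps. From $|g-g_0|\le t$ and $\Delta_\Gamma\ge2c|z|^2$ we get $\Delta_\Gamma-4t\le\Delta_G\le2\Delta_\Gamma+4t$. Hence
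$$M(x,t)\subset M_\Gamma(x,5t),\qquad M_\Gamma(x,t)\subset M(x,6t).$$

Set $s=\theta t/(20d^2)$, and let $x\in\operatorname{int}\Omega_0$ be $s$-flat. By the first inclusion and (5), $M_\Gamma(x,t/k)$ contains a vector of length $R_s/(5k)$. Lemma 4(a), applied at level $t/k$, gives a cap $K\ni x$ of depth $t$ that is $\kappa$-long for some $\kappa=\kappa(d,\theta)$. By the second inclusion and (5),
$$\operatorname{vol}K\le C\operatorname{vol}M(x,6t)\le C(6t/s)^d\operatorname{vol}M(x,s).$$
If the constant in the hypothesis is large enough, it follows that $x$ is resolved at level $s$. By Lemma 3(c), (7) implies $\delta_\infty(f)\le10d^2s<\theta t$. So $\Phi_n$ rejects on $\mathcal A_n$ whenever $\delta_\infty(f)\ge\theta t$.

(b) Let $\Pi_j$ be the paraboloid that defines $K_j$. Set $g_j=\min(g_0,\Pi_j-t)$ on $\Omega$ and $g_j=g_0$ elsewhere. On $\Omega$, the function $g_j-c|x|^2$ is a minimum of two concave functions, hence concave.

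Write $e^{g_j}=f_0(1-u_j)$, where $0\le u_j\le(1-e^{-t})1_{K_j}$. Put $m_j=\int u_jf_0$ and $f_j=e^{g_j}/(1-m_j)$. Since $e^{-t}\le1-m_j\le1$, we have $f_j\in H_c(f_0,t)$.

On $K_j$ we have $g_j=\Pi_j-t$. At the midpoint of a longest chord of $K_j$, this function lies at least $\kappa^2t/4$ below the average of its values at the endpoints. Hence $\delta_\infty(f_j)\ge\kappa^2t/8$.

For $i\ne j$, disjointness gives $\int f_if_j/f_0=(1-m_i-m_j)/((1-m_i)(1-m_j))\le1$. Also $\int f_j^2/f_0\le1+e^{2t}t^2p\le1+3t^2p$. So the $\chi^2$-divergence of $N^{-1}\sum_jP_{f_j}^n$ from $P_{f_0}^n$ is at most $(e^{3nt^2p}-1)/N$. The total variation distance is at most half its square root. $\square$

**Proof of Theorem 2(a):** Let $f\in F_\beta$ satisfy (7). Fix a convex body $\Omega_1\subset\operatorname{int}\Omega$ with $\Omega_0\subset\operatorname{int}\Omega_1$.

We have $\Delta_G\le2L|z|^\beta+4c|z|^2$. So for $x\in\Omega_1$ and small $t$, the set $M(x,t)$ contains the ball of radius $t^{1/\beta}/C$ about $0$. If $x$ is $t$-flat, convexity then gives
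$$\operatorname{vol}M(x,t)\ge t^{1/2+(d-1)/\beta}/C .$$
Note that $5/2+(d-1)/\beta=1/r_\infty$. Put $t_*=C_1(\log n/n)^{r_\infty}$ with $C_1\ge1$ large. For large $n$, all $t_*$-flat points of $\Omega_1$ are resolved at level $t_*$. Lemma 3(c) gives $D:=D(\Omega_1)\le20d^2t_*$, which settles $q=\infty$.

For $q<\infty$ we need one concave function that is within $Ct_*$ of $g$ everywhere and much closer at most points. Let $\bar g$ be the least concave majorant of $g$ on $\Omega_1$. Let $\mathcal R$ be the set of points of $\Omega_0$ that are resolved at level $t_*$, and define
$$m=\min\Big(\bar g,\ \inf_{x\in\mathcal R}\ell_x\Big).$$

Let $x\in\mathcal R$, with John ellipsoid $E$ at level $t_*$, and let $y\in\Omega_0$. By (6), $x+E\subset\Omega_1$ for large $n$. Each point of $(x+y)/2+E/10$ is the midpoint of $y$ and a point of $x+E/5$. So Lemma 3(b) shows that on this set
$$g\ge\bar g-D\ge\ell_x+\tfrac12\big(g(y)-\ell_x(y)\big)-\tfrac{15}2t_*-D .$$
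By Lemma 3(a), the same set contains a point where $g\le h+t_*\le\ell_x+t_*$. Hence $\ell_x(y)\ge g(y)-17t_*-2D$. It follows that $|m-g|\le Ct_*$ on $\Omega_0$.

On $\mathcal R$ we have $m=\min(\bar g,h)$, and so $|m-g|\le|h-g|$ there. Let $\tau(x)$ be the infimum of the levels $t\le t_*$ at which $x$ is resolved, with $\tau(x)=t_*$ if there is none. By Lemma 3(b), $|m-g|\le C\tau$ on $\Omega_0$.

If $\tau(x)>t$, then $\operatorname{vol}M(x,t)\le C\log n/(nt^2)$. With $t_0=(\log n/n)^{2/(d+4)}\le t_*$, Lemma 4(b) therefore gives
$$\operatorname{vol}\{x\in\Omega_0:\tau(x)>t\}\le C(t_0/t)^{d+4}.$$
Thus
$$\delta_q(f)^q\le Ct_0^q+Ct_0^{d+4}\int_{t_0}^{t_*}t^{q-d-5}\,dt .$$
The right side is $O(t_0^q)$ for $q<d+4$, $O(t_0^q\log n)$ for $q=d+4$, and $O(t_0^{d+4}t_*^{q-d-4})$ for $q>d+4$. These are the asserted rates. $\square$

**Proof of Theorem 2(b):** After a translation, $\Omega_0\supset[-\varrho,\varrho]^d$ for some $\varrho\in(0,1]$. Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$.

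*The perturbation.* Let $\xi$ be smooth, supported in $(-1,1)$, with $\xi(\sigma)=\sigma^2$ for $|\sigma|\le\frac12$. Let $\chi$ be smooth, supported in $(-1,1)^{d-1}$, and equal to $1$ on $[-\frac12,\frac12]^{d-1}$. Put $\psi(\sigma,\zeta)=\xi(\sigma)\chi(\zeta)^2$. For $|\sigma|\le\frac12$, the second derivative of $\psi$ in the direction $(u,v)$ is
$$\psi''=2(\chi u+2\sigma\nabla\chi\cdot v)^2-8\sigma^2(\nabla\chi\cdot v)^2+\sigma^2\,v^{T}\nabla^2(\chi^2)\,v .$$
So there is a constant $\Lambda$ with

$$|\psi''|\le\Lambda(u^2+|v|^2)\ \text{ everywhere},\qquad\psi''\ge-\Lambda|v|^2\ \text{ for }|\sigma|\le\tfrac12. \tag{10}$$

*The densities.* Let $\gamma>0$ be small. Until $\gamma$ is fixed, constants do not depend on it. Set
$$a=(\log n/n)^{r_\infty/2},\qquad w=a^{2/\beta},\qquad w'=2a^2/w,\qquad t=\gamma a^2=\gamma w^\beta .$$
Then $w\le a$, $2w\le w'\le2$, and

$$nt^2aw^{d-1}=\gamma^2\log n. \tag{11}$$

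In $[-\varrho,\varrho]$ take $\lfloor\varrho/a\rfloor$ nonoverlapping intervals $I$ of length $2a$. Also take all intervals $J\subset[-\varrho,\varrho]$ of length $2w$ that are centered at multiples of $w'$. The products $I\times J_1\times\dots\times J_{d-1}$ are called cells. Their number is $N\asymp a^{-1}(w')^{-(d-1)}$, and their centers are denoted by $(s_k,y_k)$.

Let $U$ and $V$ be $C^1$ piecewise quadratic functions that vanish at $0$ together with their derivatives. We take $U''=-\Lambda t/a^2$ on the two outer quarters of each $I$, $V''=-\Lambda t/w^2$ on each $J$, and both second derivatives zero elsewhere. For $\theta\in[-1,1]^N$ put
$$g_\theta(x)=U(s)+\sum_{j=1}^{d-1}V(y^{(j)})+t\sum_k\theta_k\psi_k(x),\qquad\psi_k(x)=\psi\Big(\frac{s-s_k}a,\frac{y-y_k}w\Big),$$
where $y^{(j)}$ are the coordinates of $y$. Let $f_\theta=e^{g_\theta}1_\Omega/Z_\theta$ be the corresponding density.

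By (10), $g_\theta$ is concave if all $\theta_k\le0$. For every $\theta$, its Hessian is at most $\Lambda\gamma\,e_1e_1^T$ almost everywhere. For small $\gamma$ it follows that $f_\theta\in H_c$ and that $g_\theta-\log\cosh s$ is concave on $\Omega$. Writing $\cosh s=(e^s+e^{-s})/2$ then exhibits $f_\theta$ as a mixture of two log-concave densities with support $\Omega$.

An interval of length $r$ meets the intervals $J$ in a set of measure at most $C(\min(r,w)+rw/w')$. The last term of $g_\theta$ has gradient $O(t/w)$ and Hessian $O(t/w^2)$. Hence, for points of $\Omega$ at distance $r$,
$$|\nabla g_\theta(x)-\nabla g_\theta(x')|\le Ctw^{-2}\min(r,w)+C\gamma r\le C\gamma r^{\beta-1}.$$
Also $|\nabla g_\theta(0)|\le Ct/w\le C\gamma$, so $|\nabla g_\theta|\le C\gamma$ on $\Omega$. As $b\operatorname{vol}(\Omega)<1$, all $f_\theta$ belong to $F_\beta$ when $\gamma$ is small.

*Their distance from $H_0$.* Suppose $\theta_k>0$, and use the coordinates $(\sigma,\zeta)$ of cell $k$. For $|\sigma|\le\frac18$ and $\zeta\in[-\frac12,\frac12]^{d-1}$, the second difference of $g_\theta$ in $\sigma$ with step $\frac14$ equals $\theta_kt/8$. That of a concave $m$ is nonpositive. So at one of the three points involved, $|\log f_\theta-m|\ge\theta_kt/32$. Consequently

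$$|\log f_\theta-m|\ge\theta_kt/32\quad\text{on a subset of cell }k\text{ of volume at least }aw^{d-1}/4. \tag{12}$$

*Likelihood ratios.* Consider a Poisson process on $\Omega$ with intensity $2ne^{g_\theta}/Z_0$. Its points are iid from $f_\theta$ given their number, and this number is at least $n$ with probability tending to one, uniformly in $\theta$. It therefore suffices to prove the lower bound for tests based on this process.

The restrictions of the process to different cells are independent. In cell $k$, the likelihood ratio of $\theta_k=z$ to $\theta_k=0$ is
$$\mathcal L_k(z)=\exp\Big(zt\sum_i\psi_k(X_i)-2n\int(e^{zt\psi_k}-1)f_0\Big).$$
This is an entire function of $z$. By (11), for complex $|z|\le3$,

$$E_0|\mathcal L_k(z)|^2=\exp\Big(2n\int|e^{zt\psi_k}-1|^2f_0\Big)\le n^{C\gamma^2}. \tag{13}$$

For large $n$ we have $n^{r_\infty/3}\le N\le n$. Fix $\gamma$ so small that, in addition to the earlier requirements, the exponent in (13) is less than $r_\infty/3$.

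*The case $q=\infty$.* Compare $\theta=0$ with the uniform prior on the $N$ coordinate vectors. By (12) each alternative has $\delta_\infty\ge t/32$. By (13) the $\chi^2$-divergence is at most $n^{C\gamma^2}/N\to0$. This proves the claim.

*The case $q<\infty$.* We match moments, as in Lepski et al. (1999) and Juditsky and Nemirovski (2002). Cheng et al. (2023) use this method for discrete log-concave distributions.

Let $j_n=\lceil2\log n\rceil$ and $\eta=j_n^{-2}$. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $j_n$ satisfies
$$|P(\eta)|\le\cosh\big(j_n\operatorname{arcosh}(1+2\eta)\big)\max_{[-1,0]}|P|\le4\max_{[-1,0]}|P| .$$
By the Hahn–Banach theorem, there is a signed measure $\mu=\mu_+-\mu_-$ on $[-1,0]$ of total variation at most $4$ with $\int P\,d\mu=P(\eta)$ for all such $P$. The measures $\mu_+$ and $\mu_-+\delta_\eta$ have the same mass, which lies in $[1,5/2]$. Normalizing them gives laws $\nu_0$ and $\nu_1$ with the same moments up to order $j_n$. The first is carried by $[-1,0]$, and $\nu_1\{\eta\}\ge2/5$.

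Draw the $\theta_k$ independently from $\nu_0$, or independently from $\nu_1$. By (13) and Cauchy's formula, the $j$th Taylor coefficient of $\mathcal L_k$ has $L_2$-norm at most $3^{-j}n^{C\gamma^2}$. The terms with $j\le j_n$ cancel between the two priors. So the total variation distance between the two mixtures is at most $Nn^{C\gamma^2}3^{-j_n}\to0$.

Under $\nu_0$ every $f_\theta$ is log-concave. Under $\nu_1$, with probability tending to one, at least $N/3$ cells have $\theta_k=\eta$. Then (12) gives
$$\delta_q(f_\theta)\ge\frac{\eta t}{C}\,(Naw^{d-1})^{1/q}\ge\frac{1}{C\log^2n}\Big(\frac{\log n}n\Big)^{r_\infty+r_\infty(d-1)(2/\beta-1)/q}.$$
Since $r_\infty(d-1)(2/\beta-1)=2-(d+4)r_\infty$, this proves the claim for $q>d+4$.

For $q\le d+4$, carry out the construction with $\beta=2$. The exponent is then $2/(d+4)$, and for small $\gamma$ these densities also belong to the given class $F_\beta$. $\square$

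**Proof of Theorem 3:** (a) For the upper bound let $f\in F$, and let $x$ be $t$-flat with $t$ small. Let $z_0\in M(x,t)$ have length $R=R_t$. Since $x\pm z_0\in\Omega$, we have $|x|^2\le1-R^2$. Hence $x\pm z\in\Omega$ for all $z$ in
$$Q=\{z:\ |z|\le R/2,\ |x\cdot z|\le R^2/4\}.$$
The oscillation of $G$ on $\Omega$ is at most $\log(B/b)+2c$, so (5) gives $M(x,t)\supset(t/C)Q$.

The symmetric convex body $Q$ has volume at least $R^{d+1}/C$ and diameter at most $R$. By Brunn's theorem, its central section orthogonal to $z_0$ has $(d-1)$-volume at least $R^d/C$. Now $M(x,t)$ contains the cone with apex $z_0$ over $t/C$ times this section. Therefore
$$\operatorname{vol}M(x,t)\ge t^{d-1}R^{d+1}/C\ge t^{(3d-1)/2}/C .$$
So all $t$-flat points are resolved at level $t=C_1(\log n/n)^{2/(3d+3)}$ if $C_1$ is large. Lemma 3(c) gives the upper bound.

For the lower bound let $R$ be small and $t=cR^2$. Choose $N\ge1/(CR)$ unit vectors $e_j$ at mutual distance at least $8R$, and unit vectors $e_j'\perp e_j$. Let $\zeta_j=x\cdot e_j-(1-R^2)$, and let $y_j$ be the component of $x$ orthogonal to $e_j$ and $e_j'$. Define the convex functions
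$$\omega_j(x)=R^{-2}\big(\zeta_j+R|y_j|\big)_+ .$$
On $\Omega$ we have $x\cdot e_j+R|y_j|\le\sqrt{1+R^2}$, so $\omega_j\le3/2$. If $\omega_j(x)>0$, then $|x-e_j|^2<2R^2+2R|x-e_j|$, so $|x-e_j|<3R$. Thus the $\omega_j$ have disjoint supports in $\Omega$.

Let $f_0$ be the log-concave density on $\Omega$ proportional to $\exp(-\gamma\sum_j\omega_j)$. Fix $\gamma>0$ so small that $H_c(f_0,t)\subset F$ for all small $t$. With $x_j=(1-R^2)e_j$ put
$$\Pi_j(x)=\log f_0(x_j)-\frac{\gamma\zeta_j}{2R^2}+c|x-x_j|^2 .$$
Since $(\zeta+R|y|)_+-\zeta/2\ge\frac12\max(|\zeta|,R|y|)$, we have
$$\Pi_j-\log f_0\ge\frac{\gamma}{2R^2}\max(|\zeta_j|,R|y_j|)+c|x-x_j|^2 ,$$
with equality on the segment $x_j+[-R,R]e_j'\subset\Omega$.

So $\Pi_j$ touches at $x_j$, and its cap of depth $t$ is $2$-long. This cap is contained in
$$\{x:\ |x-x_j|\le R,\ |\zeta_j|\le2tR^2/\gamma,\ |y_j|\le2tR/\gamma\}.$$
Hence the caps are disjoint and have probability at most $Ct^{d-1}R^{d+1}\le Ct^{(3d-1)/2}$.

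Take $t=(\eta\log n/n)^{2/(3d+3)}$. Theorem 1(b) gives alternatives with $\delta_\infty\ge t/2$, against one of which the power is at most $\alpha+(CRn^{C\eta})^{1/2}$. This tends to $\alpha$ if $\eta$ is small.

(b) Let $f_0$ be uniform on $\Omega$. Let $x_*$ be the midpoint of a boundary segment, and let $u$ be an outer unit normal at $x_*$. It is orthogonal to the segment. Fix $t\le1/2$ so small that $H_c(f_0,t)\subset F$ and the segment has length at least $2\sqrt{t/c}$.

For $s>0$ the paraboloid centered at $x_*+su$ touches at $x_*$. Its cap is
$$\{x\in\Omega:\ c|x-x_*|^2+2cs\,|u\cdot(x-x_*)|\le t\}.$$
This cap is $2$-long for every $s$, and its volume tends to zero as $s\to\infty$. Theorem 1(b) with $N=1$ proves the claim with $\delta=t/2$. $\square$

**Proof of Theorem 4:** (a) On the event in (2), inequality (4) implies
$$P_f(x_1+W)^\lambda P_f(x_2+W)^{1-\lambda}>P_f(x_0+W).$$
By Prékopa's theorem, $f$ times the indicator of the tube is not log-concave.

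(b) Let $t=C_1(\log n/n)^{r_\infty}$ and $\delta_\infty(f)\ge C_2t$. A convex combination of $d+1$ points is obtained by $d$ successive combinations of two points. So some segment $A\subset\Omega_0$ has $D(A)\ge D(\Omega_0)/d\ge2C_2t/d$. For large $C_2$, Lemma 2 gives points $x_1,x_2$ and $x_0=\lambda x_1+(1-\lambda)x_2$ in $A$ with
$$\lambda g(x_1)+(1-\lambda)g(x_2)-g(x_0)\ge C_2t/d .$$

All three sets $M(x_i,t)$ contain the vectors of length $R_t$ along $A$, as well as the ball of radius $t^{1/\beta}/C$. They therefore contain a common ellipsoid $W$, centered at $0$, of volume at least $t^{1/2+(d-1)/\beta}/C$.

The affine functions in (6) have bounded slopes $p_i$, and $|z|^2\le t/(2c)$ on $W$. By symmetry, the average of $e^{p_i\cdot z}$ over $W$ equals that of $\cosh(p_i\cdot z)$, which lies in $[1,e^{Ct}]$. Hence
$$\big|\log\big(P_f(x_i+W)/\operatorname{vol}W\big)-g(x_i)\big|\le Ct .$$

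For large $C_1$ we have $bt^2\operatorname{vol}W\ge16\epsilon^2$. On $\mathcal A_n$, the squares of $\sqrt{P_n(x_i+W)}\pm\epsilon_n$ are then within factors $e^{\pm t}$ of $P_f(x_i+W)$, and these quantities are positive. So (4) holds once $C_2$ is large. $\square$

**Proof of Proposition 1:** Define $w,w',t$, the intervals $J$ and the function $V$ as in the proof of Theorem 2(b), but with $a^2=n^{-\beta/(2\beta+d)}$. Then $nt^2w^d=\gamma^2$. The cells are now the $N\asymp(w')^{-d}$ products of $d$ intervals $J$, with centers $x_k$. For $\theta\in\{0,1\}^N$ let
$$g_\theta(x)=\sum_{j=1}^dV(x^{(j)})+t\sum_k\theta_k\,\psi\big((x-x_k)/w\big).$$
By (10), $g_\theta$ is concave. As before, $f_\theta=e^{g_\theta}1_\Omega/Z_\theta$ belongs to $F_\beta$ for small $\gamma$. Since $\beta<2$, we have $Nw^d\to0$, so $\log Z_\theta=\log Z_0+o(t)$ uniformly in $\theta$.

Given $\hat g_n$, let $\hat\theta_k$ be the value of $\theta_k$ that minimizes the $L_q$-distance between $\hat g_n$ and $g_\theta-\log Z_0$ on cell $k$. If $\hat\theta_k\ne\theta_k$, then the $L_q$-error of $\hat g_n$ on this cell is at least $tw^{d/q}/C$.

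Changing one coordinate of $\theta$ changes $f_\theta$ by at most $Ct^2w^d=C\gamma^2/n$ in squared Hellinger distance. For small $\gamma$, the corresponding $n$-fold products are thus within $1/2$ in total variation. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), for some $\theta$ the expected number of wrong coordinates is at least $N/4$. So at least $N/8$ coordinates are wrong with probability at least $1/8$. On this event the error is at least $t(Nw^d)^{1/q}/C\ge n^{-r_q'}/C$. $\square$
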